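# Minimax Rates, up to Logarithms, for Validating a Gaussian Density of Regression Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the model $Y_i=b(X_i)+\epsilon_i$, where the design density on $[0,1]$ is bounded above and below and $b$ is Hölder of order $\alpha\le1$. The errors are centred, with a bounded density $f$ of smoothness $\beta>0$ and a bounded sixth moment. We determine, up to logarithmic factors, the smallest detectable departure of $f$ from the standard normal density, measured at a point $x_0\ne\pm1$ or in $L^2$. The rate has four regimes. In one of them it is attained by measuring the high-frequency energy of $f$ on pairs of observations with close covariates. For $\beta\le2$ the same rates hold when the variance is unknown. The lower bound also applies to every estimator of $f(x_0)$. In particular, the regression term in Plancade's risk bound cannot be removed, and it has the right order, up to logarithms, when $\beta=1$ and $1/2\le\alpha\le1$.

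**Key words:** regression error, goodness-of-fit, minimax lower bound, close pairs.

**Mathematics Subject Classification:** 62G10, 62G07, 62G08.

## 1. INTRODUCTION

Let $(X_i,Y_i)_{1\le i\le n}$ be an i.i.d. sample from the model
$$Y_i=b(X_i)+\epsilon_i, \tag{1}$$
where $\epsilon_i$ is centred, independent of $X_i$, and has density $f$. Our goal is to find how accurately a Gaussian model for $f$ can be checked when $b$ is unknown and possibly rough.

Plancade [13] applies pointwise model selection to the residuals of an estimator $\widehat b$ computed on a separate sample. For a Lipschitz density of smoothness $\beta$, she obtains a bound of the form
$$\mathbb E(\widehat f-f)^2(x_0)\le C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+1)}+C\,\mathbb E\|\widehat b-b\|^2_{f_X}. \tag{2}$$
If $b$ is $\alpha$-Hölder, the best worst-case order of the last term is $\delta^2$, where $\delta=n^{-\alpha/(2\alpha+1)}$. She names model validation as an application, and her Comment 4 suggests that this term may be avoidable. We ask how far it can be reduced in the basic validation problem: decide whether $f$ is the standard normal density, or differs from it by at least $\rho$ at $x_0$. Every estimator provides a test, so a lower bound for this problem also limits any improvement of (2).

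When the errors are observed, the optimal separation rates are classical (Ingster [7], Fromont and Laurent [5]). In model (1), Akritas and Van Keilegom [1], Neumeyer *et al.* [11] and Khmaladze and Koul [9] study the empirical process of the residuals, or tests built on it, for smooth $b$. Efromovich [4] matches the oracle in integrated risk under differentiability conditions, and Samb [15] studies kernel estimators of $f$. For rough $b$, the closest results concern the error variance, whose rate under a random design is $n^{-1/2}+n^{-4\alpha/(4\alpha+1)}$; see Robins *et al.* [14], Shen *et al.* [16], and Aronow and Lopatto [2]. We know of no earlier minimax separation rate for the error density in the presence of a rough mean.

We prove two theorems, for $0<\alpha\le1$ and all $\beta>0$, at a point and in $L^2$. The first is a lower bound for all tests. The second shows that a test which does not use $\beta$ attains this bound up to logarithms. For example, if $\beta=1$ and $\alpha=1/4$, the pointwise rate is $n^{-13/66}$. Bound (2) gives $n^{-1/6}$, and observed errors would give $n^{-1/3}$.

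Section 2 sets the notation. The lower bound and its consequences are stated in Section 3, and the test is described in Section 4. Sections 5 and 6 contain the proofs, and Section 7 lists the standard facts that they use.

## 2. DEFINITIONS AND NOTATION

### 2.1. Notation

We write $\Lambda=\log n$, $\|\cdot\|$ for the norm of $L^2(\mathbb R)$, and $g^*(t)=\int e^{ity}g(y)\,dy$. The density of $\mathcal N(0,\sigma^2)$ is $\varphi_\sigma$, and $\varphi=\varphi_1$. The variance of $f$ is $\sigma_f^2$. A *cell of length $w$* is an interval $[lw,(l+1)w)\subset[0,1]$, where $l$ is an integer and $w$ is a power of 2.

We treat two cases together:

- **(P)** the pointwise case, with $\|g\|_*=|g(x_0)|$;
- **(I)** the integrated case, with $\|g\|_*=\|g\|$.

The positive constants $c,C$ may change from line to line. They depend only on $\alpha,\beta,x_0$ and the constants $L,m_0,m_1$ below. Inequalities are asserted for $n$ large enough.

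### 2.2. Spaces of Functions

As in [13], $\mathcal H(\beta,L)$ is defined by $|g^{(r)}(x)-g^{(r)}(y)|\le L|x-y|^{\beta-r}$, where $r$ is the largest integer less than $\beta$. The class $W(\beta,L)$ is defined by $\frac1{2\pi}\int|g^*(t)|^2|t|^{2\beta}dt\le L^2$.

Let $\mathcal F$ be the set of densities $f$ such that
$$\int yf(y)\,dy=0,\qquad \int y^6f(y)\,dy\le L,\qquad \|f\|_\infty\le L,$$
and which satisfy one smoothness condition. In case (P), this is either $f\in\mathcal H(\beta,L)$ or $f\in W(\beta+1/2,L)$, with $f$ continuous; the results hold for each choice. In case (I), it is $f\in W(\beta,L)$.

## 3. LOWER BOUND

### 3.1. Framework and Assumptions

$\mathbf{H_{design}}$: $X_1$ has a density $f_X$ on $[0,1]$ with $0<m_0\le f_X\le m_1$.

$\mathbf{H_b}$: $0<\alpha\le1$, and $|b(x)-b(x')|\le L|x-x'|^\alpha$ on $[0,1]$.

$\mathbf{H_{error}}$: $\beta>0$ and $f\in\mathcal F$. The radius $L$ is large enough for all $\varphi_\sigma$, $1/2\le\sigma\le2$, to satisfy the conditions of $\mathcal F$ with $L/2$ in place of $L$.

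The *simple problem* is to test
$$f=\varphi\qquad\text{against}\qquad \|f-\varphi\|_*\ge\rho.$$
In the *composite problem*, we know that $\sigma_f\in[1/2,2]$, and we test
$$f=\varphi_{\sigma_f}\qquad\text{against}\qquad \|f-\varphi_{\sigma_f}\|_*\ge\rho.$$
The *total error* of a test is the sum of its two maximal error probabilities. Both maxima are taken over all $(b,f)$ allowed by $H_b$, $H_{\rm error}$ and the hypothesis in question.

Besides $\delta=n^{-\alpha/(2\alpha+1)}$, we need two bandwidths:
$$\begin{aligned}
\text{(P)}\quad& h_0=n^{-1/(2\beta+1)},&& h_1=(\delta/n^2)^{1/(4\beta+3+1/\alpha)};\\
\text{(I)}\quad& h_0=n^{-2/(4\beta+1)},&& h_1=n^{-2/(4\beta+1+1/\alpha)}.
\end{aligned}$$
Set $h_*=\min(\delta,h_1)$ and
$$r_n'=h_0^\beta+h_*^\beta,\qquad r_n=r_n'+n^{-4\alpha/(4\alpha+1)}. \tag{3}$$

### 3.2. Results

**Theorem 3.1.** *Assume $H_{\rm design}$, $H_b$ and $H_{\rm error}$, with $f_X$ fixed and known. There is a constant $\kappa$ such that the infimum of the total error over all tests tends to 1 in each of the following situations.*

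(1) *In the simple and in the composite problem, with $\rho=r_n'\Lambda^{-\kappa}$.*

(2) *In the simple problem, with $\rho=r_n\Lambda^{-\kappa}$, provided that $x_0\ne\pm1$ in case* (P).

**Comment 1.** Put $A=\alpha(4\beta-2)$ in case (P), and $A=\alpha(4\beta-3)$ in case (I). Then $r_n'\asymp n^{-e}$, where $e$ is given below.

| | $A\ge2$ | $1\le A\le2$ | $A\le1$ |
|---|---|---|---|
| (P) | $\dfrac{\beta}{2\beta+1}$ | $\dfrac{\alpha\beta}{2\alpha+1}$ | $\dfrac{\alpha\beta(5\alpha+2)}{(2\alpha+1)(4\alpha\beta+3\alpha+1)}$ |
| (I) | $\dfrac{2\beta}{4\beta+1}$ | $\dfrac{\alpha\beta}{2\alpha+1}$ | $\dfrac{2\alpha\beta}{4\alpha\beta+\alpha+1}$ |

The first column gives the rates for observed errors. The exponent of $r_n$ is $\min\{e,4\alpha/(4\alpha+1)\}$, which adds a fourth regime. This regime does not occur for $\beta\le2$. Indeed, the last two columns increase with $\beta$ and are at most $4\alpha/(4\alpha+1)$ at $\beta=2$.

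**Corollary 3.1.** *In case* (P), *under the assumptions of Theorem 3.1 (2), put $\rho=r_n\Lambda^{-\kappa}$.*

(1) *Every estimator satisfies $\sup_{b,f}\mathbb E(\widehat f-f)^2(x_0)\ge(1-o(1))\rho^2/8$.*

(2) *Let $C_n$ be a confidence interval for $f(x_0)$ with uniform coverage $0.95-o(1)$. For $f=\varphi$ and some admissible $b$, its length is at least $\rho$ with probability at least $0.9-o(1)$.*

### 3.3. Comparison with the Residual-Based Bound

By Corollary 3.1, no estimator attains the first term of (2) uniformly if $\alpha(2\beta-1)<1$, or if $4\alpha(\beta+1)<\beta$. If $\beta=1$ and $1/2\le\alpha\le1$, then $r_n\asymp\delta$. In that range, (2) with a rate-optimal $\widehat b$ is therefore optimal up to logarithms, even for the easier task of validation.

For $\beta>1$, and for $\beta=1$ with $\alpha<1/2$, the next section shows that the term $\delta$ can be reduced by a power of $n$ in the validation problem. We do not claim that $r_n$ is attained for estimation in general.

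## 4. A TEST ATTAINING THE BOUND

### 4.1. Outline

Residuals blur the oscillations of $f$ at scales $h$ below $\delta$. But two observations whose covariates are within $h^{1/\alpha}$ have the same mean up to $O(h)$. Their difference retains $|f^*(t)|^2$ for $|t|\le c/h$, and a Gaussian density has almost no energy at high frequencies. In case (P), the residuals still locate the search within a window of length about $\delta$. This explains the factor $\delta$ in $h_1$.

Recovering $|f^*|^2$ from replicates is a familiar idea in deconvolution (Horowitz and Markatou [6], Delaigle *et al.* [3]). Close pairs are used for the variance in [14, 16].

### 4.2. Definition of the Test

Since $r_{2n}\asymp r_n$, we may assume that we have two independent samples $Z^-$ and $Z^+$ of size $n$. Any statistic that is undefined for lack of observations is set to zero. Put
$$\Delta=\delta\Lambda,\qquad v_n=n^{-1/2}+n^{-4\alpha/(4\alpha+1)}.$$

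**Step 1: residuals.** Let $W$ be the largest power of 2 not exceeding $\delta^{1/\alpha}$. In each cell of length $W$, divide the observations of $Z^-$ into $\lceil16\Lambda\rceil$ groups of nearly equal size. On that cell, $\widehat b$ is the median of the group means [10]. On $Z^+$, set $\widehat\epsilon_i=Y_i-\widehat b(X_i)$.

**Step 2: low frequencies.** Fix a smooth even function $\Theta$ with $\mathbf 1_{[-1,1]}\le\Theta\le\mathbf 1_{[-2,2]}$. Let $T_0$ be the power of 2 in $[\Lambda,2\Lambda)$.

For $j=2,3$, take cells whose length $u_j$ is the largest power of 2 not exceeding $\min\{n^{-1},n^{-j/(2j\alpha+j-1)}\}$. In each cell with at least $j$ observations from $Z^+$, keep the first $j$ and compute
$$\tfrac12(Y_1-Y_2)^2\quad(j=2),\qquad \tfrac32\sum_{i=1}^3(Y_i-\bar Y)^3\quad(j=3).$$
Let $\widehat k_j$ be the average of these quantities, and let $\widehat k_1=0$. Let $\widehat d_j$ be the $j$th empirical cumulant of the residuals minus $\widehat k_j$. Define $\widehat f_\circ$ by
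$$\widehat f_\circ^{\,*}(t)=\Theta(t/T_0)\Big(\frac1n\sum_ie^{it\widehat\epsilon_i}\Big)\exp\Big(-\sum_{j=1}^3\widehat d_j\frac{(it)^j}{j!}\Big).$$
Put $\widehat\sigma=1$ in the simple problem. In the composite problem, let $\widehat\sigma^2$ be the point of $[1/4,4]$ nearest to $\widehat k_2$.

**Step 3: high frequencies.** For each power of two $T>T_0$, define $K_T$ by $K_T^*(t)=\Theta(t/T)-\Theta(2t/T)$. Let $c_*\le1/2$ be a small absolute constant, fixed in Claim 8.

If $T\Delta\le c_*$, set $w_T=1$. Otherwise, let $w_T$ be the largest power of 2 with $w_T\le W$ and $Lw_T^\alpha T\le c_*$. Define
$$\text{(P)}\quad R_T=\max(1/T,\Delta/c_*),\quad \omega_T(y)=(1+|y-x_0|/R_T)^{-2};\qquad\text{(I)}\quad R_T=1,\quad\omega_T=1.$$
Let $P_T$ be the number of unordered pairs in $Z^+$ whose covariates share a cell of length $w_T$. Let $\widehat E_T$ be the average of $\Phi_T(\widehat\epsilon_i,\widehat\epsilon_l)$ over these pairs, where
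$$\Phi_T(u,v)=\int K_T(y-u)K_T(y-v)\,\omega_T(y)\,dy .$$

The test rejects if
$$\|\widehat f_\circ-\varphi_{\widehat\sigma}\|_*>2v_n\Lambda^{10},$$
or if, for some $T\in(T_0,n^2]$ with $P_T>0$,
$$\widehat E_T>t_T:=\Lambda\sqrt{TR_T/P_T}.$$

### 4.3. Result

**Theorem 4.1.** *Assume $H_{\rm design}$, $H_b$ and $H_{\rm error}$. There is a constant $\kappa$ such that, for $\rho=r_n\Lambda^\kappa$, the total error of the test tends to 0, uniformly in $f_X$. This holds in cases* (P) *and* (I), *for the simple and for the composite problem.*

The test uses $\alpha$ and $L$, but neither $\beta$ nor $f_X$. Combining the two theorems gives the following.

**Corollary 4.1.** *Under the same assumptions, and up to powers of $\log n$, the minimax separation rate of the simple problem is $r_n$, provided that $x_0\neq\pm1$ in case* (P). *It is also the rate of the composite problem whenever $r_n\asymp r_n'$, and in particular for $\beta\le2$.*

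**Comment 2.** Corollary 3.1 (2) is sharp up to logarithms. Report $[\varphi(x_0)-\rho,\varphi(x_0)+\rho]$ if the test accepts, and $[0,L]$ otherwise, with $\rho=r_n\Lambda^\kappa$. The coverage tends to 1 uniformly, and under $f=\varphi$ the length is $2\rho$ with probability tending to 1.

We leave open the exact powers of $\log n$, and the composite rate when the last term of (3) dominates.

## 5. PROOFS OF SECTION 3

### 5.1. Proof of Theorem 3.1

We treat the three terms of (3) in turn. For each, we give two priors that put mass $1-o(1)$ on the respective hypotheses, and whose mixtures are at total variation distance $o(1)$. This suffices. The first two constructions use errors of variance exactly 1, so they apply to both problems. We bound second moments of likelihood ratios, following Ingster [7].

#### The alternatives

Let $h=\Lambda^{-\kappa_0}h_0$ or $h=\Lambda^{-\kappa_0}h_*$, where $\kappa_0\ge5$ is a large constant. The constants $C$ below do not depend on $\kappa_0$. Put $\ell=h\Lambda^4$ and $a=h^\beta\Lambda^{-3}$.

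Let $\chi(y)=\exp(1-1/(1-4y^2))$ for $|y|<1/2$, and $\chi=0$ elsewhere. It satisfies the classical bound $|\chi^*(t)|\le Ce^{-c\sqrt{|t|}}$. Define
$$\psi(y)=h^3\frac{d^3}{dy^3}\big[\sin(y/h)\chi(y/\ell)\big],\qquad \gamma_\tau(y)=a\sum_{j=1}^J\tau_j\,\psi\big(y-x_0-(j-1)\ell\big).$$
In case (P), $J=1$ and $\tau_1=1$. In case (I), $J=\lfloor1/(2\ell)\rfloor$ and the $\tau_j$ are independent uniform signs. The summands have disjoint supports, up to endpoints, and lie in $[x_0-1,x_0+1]$.

**Claim 1.** *The function $f_\tau=\varphi+\gamma_\tau$ belongs to $\mathcal F$, has variance 1, and satisfies $\|f_\tau-\varphi\|_*\ge ca$.*

*Proof.* The moments of $\psi$ of orders 0, 1 and 2 vanish. Moreover,
$$\psi(y)=-\cos(y/h)\chi(y/\ell)+O(\Lambda^{-4})\mathbf 1_{\{|y|\le\ell/2\}},\qquad \|\psi^{(k)}\|_\infty\le C_kh^{-k}.$$
The first relation gives the separation. It also gives $\|\gamma_\tau\|_\infty\to0$, so $f_\tau$ is a density.

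By the second relation and interpolation, the Hölder seminorm of order $\beta$ of $\gamma_\tau$ is at most $Cah^{-\beta}$. So is its Sobolev seminorm of order $\beta$. In case (P), its Sobolev seminorm of order $\beta+1/2$ is at most $Ca\sqrt\ell\,h^{-\beta-1/2}$. All these quantities tend to 0. □

#### The term $h_0^\beta$

Take $b=0$ and $h=\Lambda^{-\kappa_0}h_0$. Let $\tau'$ be an independent copy of $\tau$. The second moment of the likelihood ratio is
$$\mathbb E\Big(1+\int\gamma_\tau\gamma_{\tau'}/\varphi\Big)^n\le\mathbb E\exp\Big(n\sum_j\tau_j\tau_j'c_j\Big),\qquad 0\le c_j\le Ca^2\ell .$$
This is at most $\exp(Cna^2\ell)$ in case (P), and at most $\exp(Cn^2a^4\ell)$ in case (I). Both bounds tend to 1 when $\kappa_0$ is large.

#### The term $h_*^\beta$

Now $h=\Lambda^{-\kappa_0}h_*$. Put
$$S=\delta\Lambda^{-2},\qquad s=h\Lambda,$$
and choose powers of two $W\asymp\delta^{1/\alpha}$ and $w\asymp(h\Lambda^3)^{1/\alpha}$. Then $s\le S$ and $w\le W$.

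With $u(x)=(1-\operatorname{dist}(x,[0,1]))_+$, we use the same prior under both hypotheses:
$$b(x)=\sum_{k=-1}^{1/W}\xi_k\,u(x/W-k)+\sum_{l=-1}^{1/w}\zeta_l\,u(x/w-l). \tag{4}$$
The coefficients are independent, with $\xi_k\sim\mathcal N(0,2S^2)$ and $\zeta_l\sim\mathcal N(0,2s^2)$. The bumps overlap, so $b$ is random at both scales at every point.

Let $\mathcal B$ be the event that all $|\xi_k|\le S\Lambda$ and all $|\zeta_l|\le s\Lambda$. Its probability tends to 1. On $\mathcal B$ we have $\|b\|_\infty\le1$, and the Hölder constant of $b$ is at most
$$C(S\Lambda W^{-\alpha}+s\Lambda w^{-\alpha})\le C/\Lambda\le L.$$

Let $\mathbb P_0$ and $\mathbb P_1$ be the mixture laws of the sample with error densities $\varphi$ and $f_\tau$. Write
$$G(z)=\int\gamma_\tau(y-z)\gamma_{\tau'}(y)\,dy .$$

The next claim reduces the comparison of these two mixtures to one exponential moment. Its proof reveals a noisy copy of $b$ and then splits off a flat part of the error density. The second device is Nummelin's [12].

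**Claim 2.** *There is a constant $c_0>0$ with the following property. Let*
$$Q=\frac n{c_0}\int_0^1G(b(x))f_X(x)\,dx,$$
*where $b$ has the law (4) and is independent of $(\tau,\tau')$. If $\mathbb Ee^Q\le1+o(1)$, then $\|\mathbb P_0-\mathbb P_1\|_{TV}\to0$.*

*Proof.* Let $e$ be an independent copy of $b$, and put $\widetilde b=b+e$. Conditioning on $\widetilde b$ will mean conditioning on its coefficients. Two conditionally independent copies $b,b'$ given $\widetilde b$ have a difference with the law (4), because conditioning halves each variance.

Let $\mathcal X$ be the event that every cell of length $W$ contains at most $2m_1nW$ design points. Its probability tends to 1. Given $X$, let $\Sigma$ be the covariance matrix of $(e(X_i))_i$. Its entries are at most $CS^2$, and they vanish when $|X_i-X_l|\ge3W$. On $\mathcal X$, the row sums give
$$\|\Sigma\|_{\rm op}\le CS^2nW\le C\Lambda^{-4}\le\Lambda^{-1}.$$
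On $\mathcal X$, draw $N\sim\mathcal N(0,\Lambda^{-1}I-\Sigma)$, independently of $(b,e)$ given $X$, and set $U_i=\widetilde b(X_i)+N_i$. Write $Z=(X,\widetilde b,U)$. This construction has two properties:

- given $(X,b)$, the $U_i$ are independent with laws $\mathcal N(b(X_i),\Lambda^{-1})$;
- the law of $b$ given $Z$ is its law given $\widetilde b$.

Put $\varsigma^2=1-\Lambda^{-1}$ and $I_0=[x_0-2,x_0+2]$. Choose $c_0$ such that $\varphi_\varsigma(y-v)\ge c_0$ for $y\in I_0$ and $|v|\le4$.

Given $(Z,b,\tau)$, generate independent pairs $(M_i,Y_i)$ with $M_i\in\{0,1\}$, as follows. If $|U_i|>4$, take $M_i=0$ and $Y_i\sim\varphi_\varsigma(\cdot-U_i)$ under both hypotheses. If $|U_i|\le4$, the null sub-densities of $Y_i$ are
$$c_0\mathbf 1_{I_0}(y)\ \text{ on }\{M_i=1\},\qquad \varphi_\varsigma(y-U_i)-c_0\mathbf 1_{I_0}(y)\ \text{ on }\{M_i=0\}.$$
Under the alternative, and when $\mathcal B$ occurs, add $\gamma_\tau(y-b(X_i))$ to the first sub-density. This term has integral zero, is supported in $I_0$, and is smaller than $c_0$ in absolute value. Off $\mathcal X$, generate $Y$ from the null model under both hypotheses.

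Under the null, $(X,Y)$ has the law $\mathbb P_0$. Under the alternative, condition on $(X,b,\tau)$ in $\mathcal X\cap\mathcal B$. The $Y_i$ are then independent with densities $(\varphi+\pi_i\gamma_\tau)(y-b(X_i))$, where
$$\pi_i=\mathbb P(|U_i|\le4\mid X,b)\ge1-2n^{-9/2}.$$
Thus the law of $(X,Y)$ is within $o(1)$ of $\mathbb P_1$. It is enough to compare the two laws of $(Z,M,Y)$.

Let $\mathcal E=\mathcal X\cap\{\max_i|U_i|\le4\}$. The likelihood ratio of these laws is at least
$$R=\mathbf 1_{\mathcal E}\int\mathbf 1_{\mathcal B}\prod_{i=1}^n\Big(1+\frac{M_i}{c_0}\gamma_\tau(Y_i-b(X_i))\Big)\,d\mathbb P(b,\tau\mid Z).$$
Under the null, $\mathbb E_0R=\mathbb P(\mathcal E\cap\mathcal B)\to1$. Integrating over $(M,Y)$ gives
$$\mathbb E_0R^2=\mathbb E\Big[\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal B}(b)\mathbf 1_{\mathcal B}(b')\prod_{i=1}^n\Big(1+\frac{G((b-b')(X_i))}{c_0}\Big)\Big].$$
Since $\|G\|_\infty\le c_0$, all factors are nonnegative, and we may drop the indicators. The design is independent of $(b,b',\tau,\tau')$. Integrating over it and using $1+x\le e^x$ yields $\mathbb E_0R^2\le\mathbb Ee^Q$.

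Hence $\mathbb E_0(R-1)^2\to0$. The total variation distance is at most $\mathbb E_0(1-R)_++o(1)$, which tends to 0. □

**Claim 3.** *If $\zeta\sim\mathcal N(0,2s^2)$, then $|\mathbb EG(\zeta+z)|\le n^{-2}$ for all fixed $z,\tau,\tau'$.*

*Proof.* The left side is at most $\int|\gamma_\tau^*\gamma_{\tau'}^*|e^{-s^2t^2}dt$. For $|t|\le1/(2h)$, the decay of $\chi^*$ gives $|\gamma_\tau^*(t)|\le CJe^{-c\Lambda^2}$. For $|t|>1/(2h)$, we have $e^{-s^2t^2}\le e^{-\Lambda^2/4}$, while $\int|\gamma_\tau^*\gamma_{\tau'}^*|\le C$ by Parseval's identity. Both $J$ and $1/h$ are bounded by powers of $n$. □

Let $Q_l$ be the contribution to $Q$ of the $l$th cell of length $w$. On this cell, $\zeta_l$ has coefficient 1 in (4), and no other $\zeta_{l'}$ of the same parity appears. The same holds for $\xi_k$ on the $k$th cell of length $W$.

**Claim 4.** *In case* (I), *$\mathbb Ee^Q\le1+o(1)$ if $\kappa_0$ is large.*

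*Proof.* Fix $\tau,\tau'$. Separate even and odd $l$ by the Cauchy–Schwarz inequality. For one parity, condition on all the other coefficients. The $Q_l$ of this parity are then independent and bounded by $Cnw\|G\|_\infty$. By Claim 3, their means are $O(w/n)$. Hoeffding's lemma gives
$$\mathbb E[e^Q\mid\tau,\tau']\le\exp\big(C/n+Cn^2w\|G\|_\infty^2\big).$$

The autocorrelation of $\psi$ is supported in $[-\ell,\ell]$ and bounded by $C\ell$. Hence
$$\|G\|_\infty\le Ca^2\ell\,\Gamma,\qquad \Gamma=\max_{|d|<J}\Big|\sum_j\tau_j\tau'_{j+d}\Big|,$$
where the sums run over the indices for which both signs exist. Each is a sum of at most $J$ independent signs, so $\mathbb E\exp(\Gamma^2/(4J))\le3J$. Put
$$\lambda=Cn^2wa^4\ell\le\Lambda^Cn^2h^{4\beta+1+1/\alpha}\le\Lambda^{C-\kappa_0}.$$
For large $\kappa_0$, Jensen's inequality gives $\mathbb Ee^Q\le e^{C/n}(3J)^\lambda\to1$. □

**Claim 5.** *In case* (P), *$\mathbb Ee^Q\le1+o(1)$ if $\kappa_0$ is large.*

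*Proof.* Here $G$ is supported in $[-\ell,\ell]$, and $\|G\|_\infty\le Ca^2\ell$. So $|4Q_l|\le q:=Cnwa^2\ell$, and
$$\frac{q^2\ell}{wS}\le\Lambda^C\,\frac{n^2h^{4\beta+3+1/\alpha}}{\delta}\le\Lambda^{C-\kappa_0}. \tag{5}$$

Next, $h_*/(W\delta)$ grows like a positive power of $n$. This is clear for $\delta/(W\delta)$. For $h_1/(W\delta)$ it amounts to
$$\alpha(5\alpha+2)<(\alpha+1)(4\alpha\beta+3\alpha+1),$$
which holds because $2\alpha^2-2\alpha-1<0$ for $0<\alpha\le1$. Therefore (5) also gives
$$\frac Ww\,q^2=\frac{q^2\ell}{wS}\cdot\frac{WS}{\ell}\le1. \tag{6}$$

Divide the small cells into four classes, according to the parity of $l$ and the parity of the index $k$ of the large cell containing them. By Hölder's inequality, it suffices to bound $\mathbb E\exp(4\sum_lQ_l)$ for one class. Condition on the $\xi$'s and $\zeta$'s of the opposite parities. On a cell of the class,
$$b(x)=\xi_k+\zeta_l+z(x),$$
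where $z$ is now fixed. Different large cells are independent. Within a large cell, the $Q_l$ are independent given $\xi_k$.

Let $V_l=\mathbb E[(4Q_l)^2\mid\xi_k]\le q^2$. By (6), $q\le1$. Claim 3 and the inequality $e^x\le1+x+x^2$ on $[-1,1]$ give
$$\mathbb E[e^{4Q_l}\mid\xi_k]\le\exp(Cw/n+V_l).$$
The density of $\xi_k$ is at most $1/S$. By the support property of $G$,
$$\mathbb EV_l\le q^2\sup_x\mathbb P(|\xi_k+\zeta_l+z(x)|\le\ell)\le Cq^2\ell/S .$$

By (6), the sum of the $V_l$ over one large cell is at most 1. Since $e^x\le1+2x$ on $[0,1]$, multiplying over the large cells gives
$$\mathbb E\exp\Big(4\sum_lQ_l\Big)\le\exp\Big(\frac Cn+\frac{Cq^2\ell}{wS}\Big).$$
This tends to 1 by (5). □

Claims 1–5 establish the lower bound at separation $ca=ch_*^\beta\Lambda^{-3-\beta\kappa_0}$. Together with the term $h_0^\beta$, this proves assertion (1).

#### The term $n^{-4\alpha/(4\alpha+1)}$

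This is the known obstruction to variance estimation. We give a short version of the moment-matching argument of [17, 16, 2] that fits our assumptions.

Take a power of two $w\asymp n^{-2/(4\alpha+1)}$, and put $\mu=w^\alpha/\Lambda$. Choose an integer $K$ with $n\mu^{2K+2}\to0$. Let the $\vartheta_l$ be i.i.d. and bounded, with the same first $K$ moments as $\mathcal N(0,1)$. Gaussian quadrature provides such a law. On the $l$th cell, set
$$B(x)=\vartheta_l\cos\big(\tfrac\pi2(x/w-l)\big)+\vartheta_{l+1}\sin\big(\tfrac\pi2(x/w-l)\big).$$
Then $\mu B$ satisfies $H_b$, and every $B(x)$ has the first $K$ moments of $\mathcal N(0,1)$.

We compare $(b,f)=(\mu B,\varphi)$ with $(0,\varphi_\sigma)$, where $\sigma^2=1+\mu^2$. The derivative of $\varphi_\sigma$ with respect to $\sigma^2$ at 1 is $\varphi''/2$, which vanishes only at $\pm1$. So $\|\varphi_\sigma-\varphi\|_*\ge c\mu^2$.

Put $t=\mu/\sigma$, and let $B'$ be an independent copy of $B$. By Mehler's formula, the second moment of the likelihood ratio with respect to $(0,\varphi_\sigma)$ is
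$$\mathbb E\Big(1+\int Ff_X\Big)^n,\qquad F(x)=\sum_{k\ge1}\frac{t^{2k}}{k!}H_k(B(x))H_k(B'(x)).$$
Cramér's bound gives $|F|\le C\mu^2$. With moment matching, it gives $|\mathbb EF(x)|\le C\mu^{2K+2}$.

The integrals of $Ff_X$ over cells of the same parity are independent. By the Cauchy–Schwarz inequality and Hoeffding's lemma, the second moment is at most
$$\exp(Cn\mu^{2K+2}+Cn^2w\mu^4)\to1.$$
This proves assertion (2). □

### 5.2. Proof of Corollary 3.1

For (1), reject when $|\widehat f(x_0)-\varphi(x_0)|\ge\rho/2$. By Markov's inequality, the total error is at most $8\rho^{-2}$ times the maximal risk.

For (2), reject when $\varphi(x_0)\notin C_n$ or when $C_n$ has length at least $\rho$. Under the alternative, acceptance implies noncoverage, so it has probability at most $0.05+o(1)$. By Theorem 3.1, the rejection probability is at least $0.95-o(1)$ for some null parameter. Noncoverage accounts for at most $0.05+o(1)$ of it. □

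## 6. PROOF OF THEOREM 4.1

All probability bounds in this section are uniform in $(b,f,f_X)$. Define $f_\circ$ by $f_\circ^*(t)=\Theta(t/T_0)f^*(t)$, and put $f_T=K_T*f$. Then
$$f=f_\circ+\sum_{T>T_0}f_T,\qquad \|f_T\|_*\le CT^{-\beta}. \tag{7}$$
For Hölder classes the bound follows from the vanishing moments of $K_T$. For Sobolev classes it follows from Parseval's identity or the Cauchy–Schwarz inequality. If $f=\varphi_\sigma$ with $\sigma\in[1/2,2]$, then
$$\sum_{T>T_0}(\|f_T\|+\|f_T\|_\infty)\le Ce^{-c\Lambda^2}. \tag{8}$$

### 6.1. The Residuals and the Low Frequencies

**Claim 6.** *With probability $1-o(1)$, $\|\widehat b-b\|_\infty\le\Delta$.*

*Proof.* With probability $1-o(1)$, every cell contains at least $m_0nW/2$ observations. Given such a design, Chebyshev's inequality shows that each group mean is within $C\sqrt{\Lambda/(nW)}$ of its expectation with probability at least $3/4$. That expectation is within $LW^\alpha$ of every value of $b$ on the cell.

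By Hoeffding's inequality, the median has error at most $C\delta\sqrt\Lambda$, except with probability $n^{-2}$. A union bound over the cells completes the proof. □

From now on we condition on $Z^-$ in this event. Then $\widehat\epsilon_i=\epsilon_i+D_i$, where $D_i=(b-\widehat b)(X_i)$ is independent of $\epsilon_i$ and $|D_i|\le\Delta$.

**Claim 7.** *With probability $1-o(1)$, $|\widehat k_2-\sigma_f^2|\le\Lambda v_n$ and $\|\widehat f_\circ-f_\circ\|_*\le v_n\Lambda^{10}$.*

*Proof.* Let $j\in\{2,3\}$. Since $nu_j\le1$, a cell of length $u_j$ contains at least $j$ observations with probability at least $c(nu_j)^j$. These events are negatively correlated. Hence, with probability $1-o(1)$, at least $cn^ju_j^{j-1}$ cells are used.

Given the design, the statistics from different cells are independent, with bounded variances. The mean of each is $\mathbb E\epsilon_1^j$ plus the same statistic evaluated at the values $b(X_i)$. For $j=3$, the cross term vanishes because the centred values of $b$ sum to zero. The root mean square error of $\widehat k_j$ is therefore at most
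$$C\big(u_j^{j\alpha}+(n^ju_j^{j-1})^{-1/2}\big)\le C\big(n^{-1/2}+n^{-j^2\alpha/(2j\alpha+j-1)}\big)\le Cv_n .$$
For $j=3$ we used $9/(6\alpha+2)\ge4/(4\alpha+1)$.

The first three empirical cumulants of the residuals have errors $O_P(n^{-1/2})$. Let $d_j$ be the $j$th cumulant of $D_1$. Cumulants add over independent variables, so $|\widehat d_j-d_j|\le\Lambda v_n$ for $j\le3$, with probability $1-o(1)$.

For $|t|\le2T_0$ we have
$$\mathbb Ee^{it\widehat\epsilon_1}=f^*(t)\exp\Big(\sum_{j=1}^3d_j\frac{(it)^j}{j!}+O(\Delta^4t^4)\Big),$$
where $|d_j|\le C\Delta^j$. Since $\delta^4\le v_n$, we also have $\Delta^4t^4\le Cv_n\Lambda^8$. It follows that
$$|\widehat f_\circ^{\,*}(t)-f_\circ^*(t)|\le C\Big|\frac1n\sum_ie^{it\widehat\epsilon_i}-\mathbb Ee^{it\widehat\epsilon_1}\Big|+Cv_n\Lambda^8 .$$
The empirical characteristic function has variance at most $1/n$. Integrate over $|t|\le2T_0$, apply Markov's inequality, and use Fourier inversion or Parseval's identity. □

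### 6.2. The High Frequencies

Write $\omega=\omega_T$, $\|g\|_\omega^2=\int g^2\omega$, and $E_T=\|f_T\|_\omega^2$.

**Claim 8.** *Given the design of $Z^+$, with $P_T>0$,*
$$\tfrac18E_T\le\mathbb E\widehat E_T\le6E_T,\qquad \operatorname{Var}\widehat E_T\le C\Big(\frac{t_T^2}{\Lambda^2}+\frac{E_Tt_T}{\Lambda}\Big). \tag{9}$$
*Moreover, $\|f_T\|_*^2\le CTE_T$ in case* (P), *and $\|f_T\|_*^2=E_T$ in case* (I).

*Proof.* The weight and all its translates satisfy $\omega(y+z)\le(1+T|z|)^2\omega(y)$. Hence $\|g(\cdot+z)\|_\omega\le(1+T|z|)\|g\|_\omega$.

Let $\phi$ be a Schwartz function with $\phi^*=1$ on $[-2,2]$. Then $f_T=f_T*T\phi(T\cdot)$. The Cauchy–Schwarz inequality gives the assertion about $f_T(x_0)$. Minkowski's inequality gives $\|f_T'\|_\omega\le CT\|f_T\|_\omega$, and so
$$\|f_T(\cdot+z)-f_T\|_\omega\le C_1T|z|\,\|f_T\|_\omega,\qquad |z|\le1/T. \tag{10}$$
Here $C_1$ is absolute, and (10) holds for every translate of $\omega$. We choose $c_*\le1/2$ with $2C_1c_*\le1/2$.

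Every selected pair satisfies $|D_i-D_l|\le2c_*/T$. If $T\Delta\le c_*$, this follows from Claim 6. Otherwise, it follows from $H_b$, because $\widehat b$ is constant on the cell.

Put $\omega_i=\omega(\cdot+D_i)$. In case (P) we have $|D_i|\le R_T$, so in both cases $\omega/4\le\omega_i\le4\omega$. Now
$$\mathbb E\Phi_T(\widehat\epsilon_i,\widehat\epsilon_l)=\int f_T(y)f_T(y+D_i-D_l)\,\omega_i(y)\,dy .$$
By (10), this lies between $\frac12\|f_T\|^2_{\omega_i}$ and $\frac32\|f_T\|^2_{\omega_i}$. The bounds on the mean follow.

For the variance, convolution by $K_T$ is a contraction of $L^2$, and each $\widehat\epsilon_i$ has a conditional density bounded by $L$. Using also $\omega\le1$, we get
$$\mathbb E\Phi_T(\widehat\epsilon_i,\widehat\epsilon_l)^2\le L\,\mathbb E\int K_T(y-\widehat\epsilon_i)^2\omega(y)\,dy\le CTR_T .$$
The function $v\mapsto\mathbb E\Phi_T(v,\widehat\epsilon_l)$ equals $K_T*(f_T(\cdot-D_l)\omega)$. Its second moment at $v=\widehat\epsilon_i$ is therefore at most $CE_T$.

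Let $n_i$ be the number of selected pairs containing $i$. The pairs form a disjoint union of complete graphs, so $n_i\le\sqrt{2P_T}$. Also $\sum_in_i=2P_T$. The Hoeffding decomposition gives
$$\operatorname{Var}\widehat E_T\le C\frac{TR_T}{P_T}+CE_T\frac{\sum_in_i^2}{P_T^2}\le C\frac{TR_T}{P_T}+C\frac{E_T}{\sqrt{P_T}} .$$
Since $TR_T\ge1$, this proves (9). □

### 6.3. The Two Error Probabilities

*Under the null.* The map $\sigma^2\mapsto\varphi_\sigma$ is Lipschitz for $\|\cdot\|_*$ on $[1/4,4]$. By Claim 7 and (8), the low-frequency statistic rejects with probability $o(1)$.

For the other statistics, $t_T\ge1/n$, while $E_T\le Ce^{-c\Lambda^2}$ by (8). By (9) and Chebyshev's inequality, each rejects with probability at most $C\Lambda^{-2}$. There are $O(\Lambda)$ of them.

*Under the alternative.* The quantity $n^2h_*^{1/\alpha}$ grows like a positive power of $n$. In particular, $1/h_*\le n^2$. When $T\Delta>c_*$, we have $w_T\ge\Lambda^{-C}T^{-1/\alpha}$. So $n^2w_T\to\infty$, uniformly over $T\le1/h_*$.

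By $H_{\rm design}$,
$$\mathbb EP_T\ge\tbinom n2w_T,\qquad \operatorname{Var}P_T\le C(n^2w_T+n^3w_T^2).$$
Thus, for any given $T\le1/h_*$, with probability $1-o(1)$,
$$t_T\le\bar t_T:=C\Lambda\sqrt{TR_T/(n^2w_T)} .$$
If $E_T\ge16\bar t_T$ for some such $T$, then (9) shows that the test rejects with probability $1-o(1)$.

Suppose instead that $E_T<16\bar t_T$ for all $T\le1/h_*$. For these $T$, Claim 8 bounds $\|f_T\|_*^2$ by $\Lambda^C$ times the following quantities.

| | $T\Delta\le c_*$ | $T\Delta>c_*$ |
|---|---|---|
| (P) | $T/n$ | $(T^{3+1/\alpha}\delta/n^2)^{1/2}$ |
| (I) | $\sqrt T/n$ | $(T^{1+1/\alpha}/n^2)^{1/2}$ |

Each entry increases with $T$. It equals $T^{-2\beta}$ at $T=1/h_0$ in the first column, and at $T=1/h_1$ in the second.

Combining with (7), we get $\|f_T\|_*\le\Lambda^Ch_0^\beta$ in the first column and $\|f_T\|_*\le\Lambda^Ch_1^\beta$ in the second. In the second column, (7) also gives $\|f_T\|_*\le C\Delta^\beta$. Finally, the terms with $T>1/h_*$ sum to at most $Ch_*^\beta$. Therefore
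$$\|f-f_\circ\|_*\le\Lambda^Cr_n' .$$

Let $\sigma=1$ in the simple problem, and $\sigma=\sigma_f$ in the composite problem. We have $v_n\le r_n$. So, for $\kappa$ large enough, the inequality $\|f-\varphi_\sigma\|_*\ge r_n\Lambda^\kappa$ implies
$$\|f_\circ-\varphi_\sigma\|_*\ge4v_n\Lambda^{10}.$$
By Claim 7, the low-frequency statistic then rejects with probability $1-o(1)$. □

## 7. APPENDIX: STANDARD FACTS

**Hoeffding's lemma.** If $|V|\le q$, then $\mathbb Ee^V\le\exp(\mathbb EV+q^2/2)$. A sum $V$ of at most $J$ independent uniform signs also satisfies $\mathbb E\exp(V^2/(4J))\le\sqrt2$.

**Mehler's formula and Cramér's bound.** Let $H_k$ be the monic Hermite polynomials, orthogonal for $\varphi$. For $|t|<1$, let $p_u$ be the density of $\mathcal N(tu,1-t^2)$. Then
$$\int\frac{p_up_v}{\varphi}=\sum_{k\ge0}\frac{t^{2k}}{k!}H_k(u)H_k(v),\qquad |H_k(u)|\le C\sqrt{k!}\,e^{u^2/4}.$$

**Negative association** [8]. Nondecreasing functions of distinct coordinates of a multinomial vector have nonpositive covariance.
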